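# Global Convergence of Geodesic Algorithms without the Law of Cosines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of da Cruz Neto, de Lima and Oliveira concerns smooth convex functions that attain their minimum on a complete manifold of nonnegative curvature. It states that geodesic steepest descent converges to a minimum point, either with Armijo search or, if the gradient is Lipschitzian, with fixed steps. We give a short, self-contained proof that uses neither Toponogov's theorem nor quasi-Fejér convergence. A separate argument shows that the fixed step case holds on every complete manifold.

**Mathematics Subject Classification:** 49M10, 90C30, 53C21

**Key words:** steepest descent, convexity, nonnegative curvature, second variation.

## 1 Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbf M,$$
where $f$ is a smooth convex function on a complete Riemannian manifold $\mathbf M$, and suppose that it has a solution. Following Luenberger [1], one moves from each iterate along the geodesic tangent to $-\operatorname{grad}f$. Since the sublevel sets of $f$ may be unbounded, it is not clear that the iterates stay bounded, let alone that they converge.

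Da Cruz Neto, de Lima and Oliveira [2, Theorem 5.3] established convergence in nonnegative curvature for two stepsize rules, recalled in Section 4. They derive a law of cosines from Toponogov's theorem, show that the squared step lengths are summable, and conclude with a lemma on quasi-Fejér sequences, as in the Euclidean analysis [3]. The extensions to quasiconvex functions [4] and to curvature bounded below [5], [6] rest on the same two tools.

The purpose of this paper is to prove the theorem of [2] with neither tool. There are two observations.

- Convergence does not require a sharp comparison of triangles. It is enough that a gradient step of length $\ell$ increase the squared distance to a point of lower value by at most $2\ell^2$. With this slack, the estimate follows from one Taylor expansion at a minimum of a function of one variable. No model triangle, Hessian comparison or analysis of the cut locus is needed.

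- The same step lowers $f$ by a fixed multiple of $\ell^2$. Hence a combination of $f$ and the squared distance is monotone along the iterates. This gives both boundedness and convergence, with no series to sum.

The proof covers Armijo search without a Lipschitz condition. This needs a short argument, since the lower bound on stepsizes invoked in [2] belongs to the fixed step rule only. After a change of variable, the proof also applies when the curvature is bounded below.

The ingredients have known sources. The expansion in Section 2 is the classical second variation of energy [7]. Testing the distance against a smooth upper bound is Calabi's device [8], and Lemma 5.1 is a reduced form of the maximum principle argument used to prove Toponogov's theorem [9], [10]. An estimate equivalent to the monotonicity of a combination of $f$ and $d^2$ appears in [5, Lemma 6], where it is obtained from triangle comparison and used to verify the quasi-Fejér property. The continuity argument for Armijo search is standard and also appears in [5]. Our contribution is to reduce the theorem to these few steps.

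This paper is organized as follows. Sections 2, 3 and 4 contain what we need about geometry, convexity and the algorithms. The proof is completed in Section 5. Section 6, which that proof does not use, removes the curvature hypothesis for fixed steps and Lipschitzian gradient.

## 2 Preliminaries on Riemannian geometry

Throughout, $\mathbf M$ is a connected, complete Riemannian manifold with distance $d$, and $f:\mathbf M\to\mathbb R$ is smooth. The sign of the curvature tensor is chosen so that $\langle R(v,w)w,v\rangle$ is the sectional curvature for orthonormal $v,w$. We use two textbook facts [7].

- *Hopf–Rinow's theorem.* Any two points are joined by a minimal geodesic, and closed bounded sets are compact.
- *Jacobi's equation.* The variation field $J$ of a family of geodesics with velocity $T$ satisfies $J''=-R(J,T)T$.

**Lemma 2.1** *Suppose that $\mathbf M$ has nonnegative curvature. Let $\gamma$ be a geodesic, and let $\sigma:[0,1]\to\mathbf M$ be a minimal geodesic from $y$ to $\gamma(t)$. Then, as $\epsilon\to0$ with either sign,*
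$$d^2(\gamma(t+\epsilon),y)\le d^2(\gamma(t),y)+2\epsilon\langle\sigma'(1),\gamma'(t)\rangle+\epsilon^2|\gamma'|^2+O(|\epsilon|^3).\tag{1}$$

**Proof.** Let $W$ be the parallel field along $\sigma$ with $W(1)=\gamma'(t)$, and put
$$F(s,\epsilon)=\exp_{\sigma(s)}\big(\epsilon sW(s)\big).$$
The curve $F(\cdot,\epsilon)$ joins $y$ to $\gamma(t+\epsilon)$. Its velocity $J=\partial_sF$ is a Jacobi field along each geodesic $F(s,\cdot)$. At $\epsilon=0$,
$$J=\sigma',\qquad \nabla_\epsilon J=\nabla_s(sW)=W,\qquad \nabla_\epsilon^2J=-s^2R(\sigma',W)W.$$
Expand $|J|^2$ in $\epsilon$, uniformly in $s$. Since $|\sigma'|$, $|W|$ and $\langle\sigma',W\rangle$ do not depend on $s$, we obtain
$$\begin{aligned}d^2(\gamma(t+\epsilon),y)\le\int_0^1|J|^2ds={}&d^2(\gamma(t),y)+2\epsilon\langle\sigma'(1),\gamma'(t)\rangle\\&+\epsilon^2\Big(|\gamma'|^2-\int_0^1s^2\langle R(\sigma',W)W,\sigma'\rangle\,ds\Big)+O(|\epsilon|^3).\end{aligned}\tag{2}$$
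The last integral is nonnegative. ■

Note that (2) holds whatever the curvature, and that $\sigma$ may be constant or non-unique.

## 3 Convexity in Riemannian manifolds

The function $f$ is *convex* if its composition with every geodesic is convex. If $\sigma:[0,1]\to\mathbf M$ is a geodesic from $y$ to $x$, convexity of $f\circ\sigma$ gives
$$f(x)-f(y)\le(f\circ\sigma)'(1)=\langle\operatorname{grad}f(x),\sigma'(1)\rangle.\tag{3}$$
In particular, every critical point of a convex function is a minimum point.

## 4 Geodesic descent algorithms

Write $\gamma_x(t)=\exp_x(-t\operatorname{grad}f(x))$. Starting from any $x_1\in\mathbf M$, the algorithms of [2] set
$$x_{k+1}=\gamma_{x_k}(t_k).$$
We abbreviate $g_k=|\operatorname{grad}f(x_k)|$. For $\Gamma>0$, the gradient is *$\Gamma$-Lipschitzian* if
$$|\operatorname{grad}f(q)-P\operatorname{grad}f(p)|\le\Gamma\ell$$
whenever $P$ is parallel transport along a geodesic segment of length $\ell$ from $p$ to $q$.

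**ALGORITHM A (fixed step).** Assume that the gradient is $\Gamma$-Lipschitzian. Fix $\delta_1,\delta_2>0$ with $\delta_1\Gamma+\delta_2<1$, and take any $t_k\in\big(\delta_1,\frac2\Gamma(1-\delta_2)\big)$.

**ALGORITHM B (Armijo search).** Fix $\bar t>0$ and $\beta\in(0,1)$. Let $t_k$ be the largest number $t=2^{-i}\bar t$, $i\ge1$, for which the test
$$f(\gamma_x(t))\le f(x)-\beta t^2|\operatorname{grad}f(x)|^2\tag{4}$$
holds at $x=x_k$.

At a critical point, (4) holds for every $t$. At any other point it holds strictly for all small $t>0$, because $(f\circ\gamma_x)'(0)<0$. Thus Algorithm B is well defined.

**Lemma 4.1** *For either algorithm:*

*i) there is $b>0$ such that $f(x_{k+1})\le f(x_k)-b\,t_k^2g_k^2$ for all $k$;*

*ii) if $x_k\to x^*$, then $\operatorname{grad}f(x^*)=0$.*

**Proof.** i) For B, take $b=\beta$. For A, the Lipschitz condition gives $(f\circ\gamma_{x_k})'(t)\le-(1-\Gamma t)g_k^2$. Integrating,
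$$f(x_k)-f(x_{k+1})\ge\Big(1-\frac{\Gamma t_k}2\Big)t_kg_k^2\ge\delta_2t_kg_k^2\ge\frac{\delta_2\Gamma}2\,t_k^2g_k^2.\tag{5}$$

ii) Suppose that $\operatorname{grad}f(x^*)\ne0$. We claim that $t_k\ge\tau$ for some $\tau>0$ and all large $k$. For A, take $\tau=\delta_1$. For B, take a trial step $\tau=2^{-i}\bar t$ that passes (4) strictly at $x^*$; by continuity it passes at $x_k$ for large $k$. By i), $f$ then drops by a fixed positive amount at every sufficiently late step. This contradicts $f(x_k)\to f(x^*)$. ■

## 5 Convergence analysis

We first bound the effect of one step on the distance to a point of lower value.

**Lemma 5.1** *Let $f$ be convex and let $\mathbf M$ have nonnegative curvature. If $f(y)\le f(x_k)$, then*
$$d^2(x_{k+1},y)\le d^2(x_k,y)+2t_k^2g_k^2.$$

**Proof.** We may assume $g_k>0$. Put $\gamma=\gamma_{x_k}$ and
$$u(t)=d^2(\gamma(t),y)-2t^2g_k^2.$$
We must show that $u(t_k)\le u(0)$. Let $t$ minimize the continuous function $u$ on $[0,t_k]$, and suppose that $t<t_k$. With $\sigma$ as in Lemma 2.1,
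$$u(t+\epsilon)-u(t)\le a\epsilon-g_k^2\epsilon^2+O(|\epsilon|^3),\qquad a=2\langle\sigma'(1),\gamma'(t)\rangle-4tg_k^2.$$
There are arbitrarily small $\epsilon\neq0$ with $t+\epsilon\in[0,t_k]$ and $a\epsilon\le0$. If $t>0$, we are free to choose the sign of $\epsilon$. If $t=0$, then $a=-2\langle\sigma'(1),\operatorname{grad}f(x_k)\rangle\le0$ by (3), and we take $\epsilon>0$.

In both cases $u(t+\epsilon)<u(t)$, a contradiction. Hence the minimum is attained at $t_k$. ■

We can now prove Theorem 5.3 of [2].

**Theorem 5.1** *Let $\mathbf M$ be complete with nonnegative curvature, and let $f$ be smooth and convex with at least one minimum point. Then every sequence generated by Algorithm A or by Algorithm B converges to a minimum point of $f$.*

**Proof.** Let $y$ be any point with $f(y)\le f(x_k)$ for all $k$. By Lemmas 4.1 i) and 5.1, the sequence
$$V_k(y)=b\,d^2(x_k,y)+2\big(f(x_k)-f(y)\big)$$
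is non-increasing. It also dominates $b\,d^2(x_k,y)$.

First take $y$ to be a minimum point. Then $\{x_k\}$ is bounded, so it has an accumulation point $x^*$. Since $\{f(x_k)\}$ is non-increasing, $f(x^*)\le f(x_k)$ for all $k$.

Now take $y=x^*$. The monotone sequence $V_k(x^*)$ tends to zero along a subsequence, so it tends to zero. Therefore $x_k\to x^*$. By Lemma 4.1 ii) and (3), $x^*$ is a minimum point. ■

**Remark.** The same proof works if the curvature is only bounded below by $-\kappa^2$, $\kappa>0$, the setting treated in [5] by hyperbolic trigonometry. Put $\rho=d^2(\gamma(t),y)$. The coefficient of $\epsilon^2$ in (2) is now at most $(1+\kappa^2\rho/3)|\gamma'|^2$. The function
$$\varphi(\rho)=\frac3{\kappa^2}\log\Big(1+\frac{\kappa^2\rho}3\Big)$$
is increasing, concave and unbounded, with $\varphi(0)=0$ and $\varphi'(\rho)=(1+\kappa^2\rho/3)^{-1}$. Hence (1) holds for $\varphi(d^2)$ in place of $d^2$, with the linear term multiplied by $\varphi'(\rho)>0$. Only the sign of that term was used, so the two proofs above apply with $\varphi(d^2)$ throughout.

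## 6 The fixed step algorithm in arbitrary curvature

For Algorithm A, a different argument dispenses with curvature altogether. The closest results we know are the following. Convergence without curvature bounds is proved in [6] assuming that the iterates have an accumulation point. The bounds on the iterates in [11] assume curvature bounded below. For convex functions on Hadamard manifolds, [12] avoids that assumption by modifying the algorithm.

We use the classical fact that a motion along $-\operatorname{grad}f$ never increases the distance to a minimum point, and we estimate how far each step deviates from such a motion. Step 1 below is a cocoercivity estimate of Baillon–Haddad type. The resulting monotonicity of $g_k$ appears in [13] for Hadamard manifolds and stepsize $1/\Gamma$.

**Theorem 6.1** *Let $\mathbf M$ be any complete Riemannian manifold. Let $f$ be smooth and convex, with $\Gamma$-Lipschitzian gradient and at least one minimum point. Then every sequence generated by Algorithm A converges to a minimum point of $f$.*

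**Proof.** If some $g_k$ vanishes, the sequence stops at a minimum point. So assume that all $g_k>0$, and let $y$ be any minimum point.

*Step 1: deviation from the gradient.* Identify the tangent spaces along $\gamma=\gamma_{x_k}$ by parallel transport, so that $v=\gamma'$ is constant. The Hessian of $f$ at $\gamma(t)$ is a symmetric operator $H(t)$ with $0\le H(t)\le\Gamma I$. With $S(t)=\int_0^tH$, we have
$$E(t):=\operatorname{grad}f(\gamma(t))+v=S(t)v.$$
Put $q=\langle S(t_k)v,v\rangle\ge0$. For $0\le t\le t_k$,
$$|E(t)|^2\le\Gamma t\,\langle S(t)v,v\rangle\le2(1-\delta_2)q.$$
Therefore $g_{k+1}^2=|E(t_k)-v|^2\le g_k^2-2\delta_2q$. Thus $\{g_k\}$ is non-increasing, and
$$|E(t)|\le e_k/\sqrt{\delta_2},\qquad\text{where } e_k=(g_k^2-g_{k+1}^2)^{1/2}.$$

*Step 2: distance to $y$.* Let $r(t)=d(\gamma(t),y)$. Where $r>0$, inequalities (2) and (3) bound the upper right derivative of $r$ by
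$$\frac{\langle\sigma'(1),v\rangle}r=\frac{\langle\sigma'(1),E-\operatorname{grad}f\rangle}r\le|E|.$$
Where $r=0$, the gradient vanishes and this derivative is at most $|v|=|E|$. Since $r$ is continuous and $t_k<2/\Gamma$,
$$d(x_{k+1},y)\le d(x_k,y)+Ce_k,\qquad C=\frac2{\Gamma\sqrt{\delta_2}}.\tag{6}$$

*Step 3: summability.* Put $a_k=f(x_k)-f(y)>0$, $c=\delta_1\delta_2$ and $D_n=\max_{k\le n}d(x_k,y)$. For $k\le n$, (3) gives $a_k\le D_ng_k$ and (5) gives $cg_k^2\le a_k-a_{k+1}$. Hence
$$g_k^{3/2}\le\sqrt{D_n}\,\frac{g_k^2}{\sqrt{a_k}}\le\frac{2\sqrt{D_n}}c\big(\sqrt{a_k}-\sqrt{a_{k+1}}\big).$$
Also, $e_k^2\le4g_k^{3/2}\big(\sqrt{g_k}-\sqrt{g_{k+1}}\big)$ because $g_{k+1}\le g_k$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\le n}e_k\Big)^2\le4\sqrt{g_1}\sum_{k\le n}g_k^{3/2}\le\frac8c\sqrt{g_1a_1D_n}.$$
Together with (6), this gives $D_n\le D_1+C'D_n^{1/4}$ with $C'$ independent of $n$. So $\{D_n\}$ is bounded and $\sum e_k<\infty$.

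*Step 4: convergence.* The bounded sequence $\{x_k\}$ has an accumulation point $x^*$. By (5), $g_k\to0$, so $x^*$ is a minimum point. By (6) with $y=x^*$, the sequence $d(x_k,x^*)+C\sum_{j\ge k}e_j$ is non-increasing. It tends to zero along a subsequence, and hence $x_k\to x^*$. ■

## 7 Conclusions

The global convergence theorem of [2] follows from one second variation and one monotone quantity. The same argument covers curvature bounded below. For fixed steps and Lipschitzian gradient, no curvature hypothesis is needed. We make no such claim for Armijo search, and we have not considered the convergence rate estimates of [2].
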